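\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Kexp}{K_{\exp}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}

\title{Conic Complexity of Optimal Transport on Graphs\\ with the Logarithmic Mean}
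\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the transportation distance of Maas on a graph can be written as a conic program. We admit finitely many exponential cones, power cones and closed convex semialgebraic sets, such as semidefinite cones, and let the boundary data enter affinely in the right-hand side. For the logarithmic mean the answer is negative on every connected graph with at least two nodes, both for the squared distance and for its time discretization by Erbar, Rumpf, Schmitzer and Simon. These functions are not even pointwise limits of optimal values over a fixed product of such sets. The same holds for the logarithmic mean itself and for the quantum relative entropy of $2\times2$ matrices. Among the means associated with the entropies of exponent $p\in(0,1]$, the time discrete problem has such a formulation exactly when $p$ is rational and $p<1$. On the positive side, two cones built from the logarithm of $2\times2$ matrices express the action density of the logarithmic mean exactly, as an infimum, for positive densities. Finally, for a fixed bound $R\geq2$ on the ratio of adjacent densities, the number of $4\times4$ linear matrix inequalities needed to approximate this action density to relative accuracy $\varepsilon$ is of exact order $\log\log(1/\varepsilon)$.
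\end{abstract}

\section{Introduction}

The formula of Benamou and Brenier \cite{BB00} expresses the squared $2$-Wasserstein distance as the least kinetic energy of a curve of measures. Maas \cite{Ma11} carried it over to a finite set with a reversible Markov kernel and obtained a distance $\W$. Here mass sits on nodes and flows along edges. A momentum $m$ on an edge has the energy $m^2/\theta(a,b)$, where $\theta(a,b)$ is a mean of the two adjacent densities. The mean is dictated by the evolution one wants to describe. The logarithmic mean makes the heat equation the gradient flow of the entropy \cite{Ma11,Mi11}, and a family of means $\theta_p$ does the same for the equations $\partial_t\rho=\Delta\rho^p$ and the R\'enyi entropies \cite{EM14}. Recent applications of $\W$ include barycenters on graphs \cite{GM26} and the learning of discrete diffusions \cite{RML26}.

\medskip
After discretization in time, computing $\W$ is a finite-dimensional convex problem, and one would like to hand it to a conic solver. Solomon et al.\ \cite{SRGB16} achieve this for the harmonic mean with second-order cones. Erbar, Rumpf, Schmitzer and Simon \cite{ERSS} point out that this route is closed for the logarithmic mean. They develop a proximal splitting method instead, whose central step is a projection onto the three-dimensional cone
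\begin{equation}\label{eq:K}
K=\{(a,b,\vartheta)\in[0,\infty)^3:\ \vartheta\leq\theta(a,b)\}.
\end{equation}
Second-order and semidefinite cones cannot describe $K$ for the logarithmic mean, because $K$ is not semialgebraic. Conic solvers, however, also accept exponential and power cones (see e.g.\ \cite{CKV}), and these describe logarithms, entropies and arbitrary real powers. Whether they describe the logarithmic mean was asked in \cite{Mo19}, where it appears as the mean temperature difference of a heat exchanger. To our knowledge the question has remained open.

Conic formulations of a convex set correspond to factorizations of its slack function \cite{GPT13}. The known obstructions to formulations over products of small cones \cite{Fa19,Sa20} use a rich facial structure, which a three-dimensional cone does not have. In fact, Scheiderer \cite{Sc21} proved that every closed convex semialgebraic set in the plane has a second-order cone formulation. Transcendence alone gives no obstruction either, as the logarithmic mean is a rational function of $a$, $b$ and $\log(a/b)$. The closest result we know comes from model theory. Jones, Kirby, Le Gal and Servi \cite{JKLS19} used a theorem of Ax \cite{Ax71} to show that the germ of $(e^z-1)/z$ at the origin cannot be built from $\exp$ by composition, differentiation and the implicit function theorem. This does not decide our question, since the optimality conditions of a conic program may be degenerate and its solutions may be unbounded or fail to exist.

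For approximate formulations, the best bound known to us is due to Fawzi, Saunderson and Parrilo \cite{FSP19}. On a fixed interval they approximate the logarithm and the logarithmic mean to accuracy $\varepsilon$ with $O(\sqrt{\log(1/\varepsilon)})$ linear matrix inequalities of constant size, and they ask for lower bounds.

\subsubsection*{Contribution}
Our main result, Theorem \ref{thm:main}, states that the logarithmic mean has no formulation over finitely many exponential cones, power cones and closed convex semialgebraic sets. It cannot be approximated arbitrarily well over a fixed product of such sets either. Reformulating the transport problem as a whole does not help: the same statements hold for $\W^2$ and for its time discretization $\W_h^2$ from \cite{ERSS}, as functions of the boundary data, on every connected graph with at least two nodes. For $p\in(0,1]$ the problem $\W_h^2$ with the mean $\theta_p$ has a formulation precisely when $p$ is rational and $p<1$. The impossibility also extends to the quantum relative entropy.

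The idea is that adding a constant $c$ to the logarithm changes the exponential cone only by a linear map, whereas $(a-b)/(\log(a/b)+c)$ has a pole. We realize this deformation by a derivation of a field of germs and bound its effect on any optimal value by the curvature of that value. Apart from \cite{GPT13} and \cite{Ax71}, the argument owes the use of tensor products and linear maps of real closed fields to \cite{Sc21,BKT}.

We then show what does suffice. For positive densities, two cones defined by the logarithm of $2\times2$ matrices give an exact formula (Theorem \ref{thm:exact}). For density ratios at most $R$, relative accuracy $\varepsilon$ is reached with $O(\log\log(R/\varepsilon))$ linear matrix inequalities of size four (Theorem \ref{thm:upper}). The dependence on $\varepsilon$ is optimal among semidefinite programs with blocks of any fixed size (Theorem \ref{thm:lower}). All results concern the existence and size of formulations with real coefficients. We make no claims about conditioning or running time.

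\subsubsection*{Organization}
Section \ref{sec:setting} recalls the transportation distance and fixes the notion of a conic formulation. The impossibility theorem is proved in Section \ref{sec:obstruction}. Section \ref{sec:matrix} contains the formulation with the matrix logarithm, and Section \ref{sec:sdp} the upper and lower bounds for semidefinite approximation.

\section{Optimal transport on graphs and conic programs}\label{sec:setting}

In this section we define the distance and its time discretization and compute both for nearby densities. We then introduce conic formulations and treat the algebraic means.

\subsection{The discrete transportation distance}
Let $\X$ be a finite set with at least two elements. Let $Q$ be an irreducible Markov kernel on $\X$ which is reversible with respect to the probability measure $\pi$. We give each edge $\{x,y\}$ with $Q(x,y)>0$ one orientation, denote the resulting set by $E$, and put $c_e=\pi(x)Q(x,y)$ for $e=(x,y)$. Densities are taken with respect to $\pi$. The divergence of $m\in\R^E$ is
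\[
(\dv m)(x)=\frac1{\pi(x)}\Big(\sum_{e=(x,\cdot)}c_em_e-\sum_{e=(\cdot,x)}c_em_e\Big).
\]
We consider the means
\[
\theta_1(a,b)=\theta_{\log}(a,b)=\frac{a-b}{\log a-\log b},\qquad
\theta_p(a,b)=\frac{p-1}{p}\,\frac{a^p-b^p}{a^{p-1}-b^{p-1}}\quad(0<p<1),
\]
extended continuously to $[0,\infty)^2$. They are concave, monotone, $1$-homogeneous and analytic on $(0,\infty)^2$, see \cite{EM14}. The case $p=\frac12$ is the geometric mean. The action density is $\alpha(a,b,m)=m^2/\theta(a,b)$ for $a,b>0$. It is $0$ if $\min\{a,b\}=0$ and $m=0$, and $+\infty$ otherwise. It is convex and lower semi-continuous. We put
\[
\Ac(\rho,m)=\sum_{e=(x,y)}c_e\,\alpha(\rho(x),\rho(y),m_e).
\]

\begin{Definition}[Distance and time discrete distance {\cite{Ma11,ERSS}}]
For probability densities $\rho_A,\rho_B$ and $h=1/N$ let
\begin{align*}
\W^2(\rho_A,\rho_B)&=\inf\Big\{\int_0^1\Ac(\rho,m)\dd t:\ \partial_t\rho+\dv m=0,\ \rho(0)=\rho_A,\ \rho(1)=\rho_B\Big\},\\
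\W_h^2(\rho_A,\rho_B)&=\inf\Big\{h\sum_{i=0}^{N-1}\Ac\big(\tfrac{\rho^i+\rho^{i+1}}2,m^i\big):\ \tfrac{\rho^{i+1}-\rho^i}{h}+\dv m^i=0,\ \rho^0=\rho_A,\ \rho^N=\rho_B\Big\}.
\end{align*}
\end{Definition}

In \cite{ERSS} each edge carries two momenta. This gives the same values, because antisymmetrization does not increase the action.

\begin{Lemma}[Short distances]\label{lem:short}
Let $\rho$ be a strictly positive probability density and let $\sum_x\pi(x)\sigma(x)=0$. As $\delta\searrow0$, both $\delta^{-2}\W^2(\rho,\rho+\delta\sigma)$ and $\delta^{-2}\W_h^2(\rho,\rho+\delta\sigma)$ converge to $\min\{\Ac(\rho,m):\dv m=-\sigma\}$.
\end{Lemma}

\begin{proof}
The straight line with constant momentum gives the upper bound. Conversely, take a competitor with action $O(\delta^2)$, and regard discrete momenta as piecewise constant in time. The densities entering the action are probability densities and hence bounded by $1/\min\pi$. Thus $\|m\|_{L^2}=O(\delta)$, and the continuity equation keeps the curve within $O(\delta)$ of $\rho$. By Jensen's inequality its action is at least $(1-O(\delta))\,\Ac(\rho,\bar m)$ with $\bar m=\int_0^1m\dd t$. Since $\dv\bar m=-\delta\sigma$, the claim follows.
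\end{proof}

\subsection{Conic formulations}
The exponential cone is
\[
\Kexp=\{(u,v,w):v>0,\ w\geq ve^{u/v}\}\cup\{(u,0,w):u\leq0\leq w\}.
\]

\begin{Definition}[Representable and approximable functions]\label{def:rep}
A \emph{standard set} is a product $\Cc=C\times\Kexp^k$, where $C$ is a non-empty closed convex semialgebraic set. A real-valued function $F$ on a convex set $U$ is \emph{$\Cc$-representable} if there are real matrices $A,B$ and vectors $b,c$ with
\begin{equation}\label{eq:rep}
F(\xi)=\inf\{\langle c,z\rangle:\ z\in\Cc,\ Az=B\xi+b\}\qquad\text{for all }\xi\in U.
\end{equation}
It is \emph{$\Cc$-approximable} if it is the pointwise limit of a sequence of $\Cc$-representable functions on $U$.
\end{Definition}

We require neither attainment nor strict feasibility. The factor $C$ accommodates free variables and all linear, second-order and semidefinite cones. Power cones with arbitrary real exponents $\gamma\in(0,1)$ are covered as well. Indeed, for $a,b\geq0$ one has $|t|\leq a^\gamma b^{1-\gamma}$ if and only if $(u_1,v,a),(u_2,v,b)\in\Kexp$ for some $v\geq|t|$ and $u_1,u_2$ with $\gamma u_1+(1-\gamma)u_2=0$.

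For fixed $\Cc$, the approximable functions are convex, and they are stable under positive multiples and affine substitutions. On an open interval they are also stable under finite pointwise limits, since pointwise convergence of convex functions is locally uniform there.

\begin{Proposition}[Rational exponents]\label{prop:rational}
Let $\theta=\theta_p$ with $p\in(0,1)$ rational. Then $\W_h^2$ is the value of a second-order cone program of the form \eqref{eq:rep} with $\xi=(\rho_A,\rho_B)$.
\end{Proposition}

\begin{proof}
The section $K\cap\{a+b=1\}$ of the cone \eqref{eq:K} is a compact convex semialgebraic subset of a plane. By \cite{Sc21} it is a linear image of an affine slice of a product of second-order cones. By homogenization the same holds for $K$. It remains to insert
\[
\alpha(a,b,m)=\inf\{\tau\geq0:\ m^2\leq\tau\vartheta,\ (a,b,\vartheta)\in K\}
\]
into the definition of $\W_h^2$.
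\end{proof}

\section{An obstruction to conic formulations}\label{sec:obstruction}

We first split the slack of an approximable function into simple pieces. We then construct a derivation which can be evaluated on each piece, and finally apply it to the means.

\subsection{Definable functions}
A set or function is called \emph{definable} if it is described by a first-order formula in $+,\cdot,<,\exp$ and real constants. This structure is o-minimal \cite{Wi96} and admits analytic cell decomposition \cite{DM94}. We use the following standard consequences \cite{Dr98}, where zero counts as a sign.
\begin{itemize}
\item[(D1)] A definable function on $(0,s_0)$ is analytic and of constant sign on some $(0,s_1)$, and it has a limit in $[-\infty,\infty]$ at $0$. Derivatives of definable functions and pointwise limits of definable one-parameter families are definable.
\item[(D2)] A definable family of non-empty sets has a definable selection.
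\item[(D3)] Let finitely many definable functions of $(s,\delta)\in(0,s_0)\times(0,1)$ be given. Then there is a set $\Gamma=\{0<s<s_1,\ 0<\delta<\delta_1(s)\}$, with $\delta_1$ continuous and positive, on which they are analytic and on which they and their $s$-derivatives have constant signs.
\end{itemize}
We also need the following theorem \cite{Br92,LS04}.
\begin{itemize}
\item[(H)] If a sequence of non-empty compact members of one semialgebraic family converges in the Hausdorff distance to a compact set, then this set is semialgebraic.
\end{itemize}
Below, $I$ denotes an interval $(0,s_1)$, which we may shrink finitely many times by decreasing $s_1$.

\subsection{Decomposition of the slack}
For $\Sigma\subset\R^n$ let $\Sigma^*=\{a:\langle a,b\rangle\geq0\text{ for all }b\in\Sigma\}$. This set is semialgebraic if $\Sigma$ is. We write $H(\tau)=e^\tau-1-\tau$.

\begin{Definition}[Algebraic and exponential kernels]
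A kernel $T:I\times I\to[0,\infty)$ is \emph{algebraic} if $T(s,t)=\langle a(s),b(t)\rangle$ for a semialgebraic set $\Sigma$ and definable maps $a:I\to\Sigma^*$, $b:I\to\Sigma$. It is \emph{exponential} if
\[
T(s,t)=v(s)\lambda(t)\,H\big(\ell(s)-\ell(t)\big)
\]
with definable functions $v,\lambda\geq0$ and $\ell$.
\end{Definition}

Sums of algebraic kernels are algebraic, as one sees by taking products of the sets $\Sigma$. For $v,\lambda\geq0$ the kernels
\begin{equation}\label{eq:examples}
v(s)\lambda(t)\qquad\text{and}\qquad v(s)\lambda(t)\big(\zeta(s)-\zeta(t)\big)^2
\end{equation}
are algebraic. Here $\Sigma$ is $[0,\infty)$ and the cone of non-negative quadratic polynomials in one variable, respectively.

In the next lemma the vectors $a_\delta,b_\delta$ may diverge. Only their pairing has to stay bounded.

\begin{Lemma}[Limits of algebraic kernels]\label{lem:limit}
Let $(I_\delta)_{0<\delta<1}$ be a definable family of subsets of $I$ such that each $s\in I$ lies in $I_\delta$ for all small $\delta$. Let $\Sigma\subset\R^n$ be semialgebraic, and let $a_\delta:I_\delta\to\Sigma^*$ and $b_\delta:I_\delta\to\Sigma$ be definable jointly in $(s,\delta)$. If $T_\delta(s,t)=\langle a_\delta(s),b_\delta(t)\rangle\leq M$ on $I_\delta\times I_\delta$ for all $\delta$, then $\lim_{\delta\to0}T_\delta$ is an algebraic kernel.
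\end{Lemma}

\begin{proof}
Fix a small $\delta$. The functions $T_\delta(s,\cdot)$, $s\in I_\delta$, form a bounded subset of their linear span, which has dimension at most $n$. Choose a basis among them whose determinant is, in absolute value, at least half of the supremum. By Cramer's rule there are points $r_1,\dots,r_n\in I_\delta$, possibly repeated, and coefficients $\hat a_\delta(s)\in[-2,2]^n$ such that
\[
T_\delta(s,t)=\langle\hat a_\delta(s),\hat b_\delta(t)\rangle,\qquad\hat b_\delta(t):=\big(T_\delta(r_i,t)\big)_{i=1}^n\in[0,M]^n .
\]
By (D2) the points and the coefficients can be chosen definably. Let $B_\delta$ be the linear span of $b_\delta(I_\delta)$, and put
\[
\Sigma_\delta=[0,M]^n\cap\big\{\big(\langle a_\delta(r_i),b\rangle\big)_{i=1}^n:\ b\in\Sigma\cap B_\delta\big\}.
\]
Then $\hat b_\delta(t)\in\Sigma_\delta$. The identity $\langle a_\delta(s),b\rangle=\sum_i\hat a_{\delta,i}(s)\langle a_\delta(r_i),b\rangle$ extends by linearity to all $b\in B_\delta$, so $\hat a_\delta(s)\in\Sigma_\delta^*$.

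The closures of the sets $\Sigma_\delta$ belong to one semialgebraic family, parametrized by $n$ vectors spanning $B_\delta$ and by the $n$ vectors $a_\delta(r_i)$. Along some sequence $\delta\to0$ they converge in the Hausdorff distance to a compact set $\Sigma_0$, which is semialgebraic by (H). By (D1) the pointwise limits $\hat a_0$ and $\hat b_0$ exist and are definable. They take values in $\Sigma_0^*$ and $\Sigma_0$, and $\lim T_\delta(s,t)=\langle\hat a_0(s),\hat b_0(t)\rangle$.
\end{proof}

\begin{Proposition}[Decomposition]\label{prop:decomp}
Let $\Cc=C\times\Kexp^k$ be a standard set. Let $f$ be definable, analytic and $\Cc$-approximable on an open interval $J\ni0$. Then for some $I=(0,s_1)$ the slack
\[
S(s,t)=f(s)-f(t)-f'(t)(s-t)
\]
is, on $I\times I$, the sum of an algebraic kernel and at most $k$ exponential kernels.
\end{Proposition}

\begin{proof}
\emph{Regularization:}
Consider the convex functions $g_\Phi(s)=\min_{z\in\Cc}\Phi(z,s)$, where $\Phi$ is a convex quadratic polynomial which is strictly convex in $z$. If $F$ is given on $J$ by \eqref{eq:rep}, take
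\[
\Phi(z,s)=\langle c,z\rangle+\eta|z|^2+M|Az-Bs-b|^2 .
\]
Since $\Cc$ is closed, $g_\Phi(s)$ converges for $M\to\infty$ to the constrained minimum of $\langle c,z\rangle+\eta|z|^2$. This minimum tends to $F(s)$ as $\eta\to0$. All these limits are locally uniform on $J$. Hence $f$ is a locally uniform limit of functions $g_\Phi$.

Fix $s_0>0$ with $[-2s_0,2s_0]\subset J$ and start with $I=(0,s_0)$. By (D2) there is a definable family $(\Phi_\delta)_{0<\delta<1}$ such that $g_\delta=g_{\Phi_\delta}$ satisfies $|g_\delta-f|\leq\delta$ on $[-2s_0,2s_0]$. Let $z_\delta(s)$ be the unique minimizer, and let $(n_\delta(t),\gamma_\delta(t))$ be the gradient of $\Phi_\delta$ at $(z_\delta(t),t)$. With $\zeta_\delta(s)=(\frac12\nabla^2\Phi_\delta)^{1/2}(z_\delta(s),s)$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
g_\delta(s)-g_\delta(t)-\gamma_\delta(t)(s-t)=\langle n_\delta(t),z_\delta(s)-z_\delta(t)\rangle+|\zeta_\delta(s)-\zeta_\delta(t)|^2 .
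\end{equation}
Optimality means $\langle n_\delta(t),z-z_\delta(t)\rangle\geq0$ for all $z\in\Cc$. As $\Cc$ is a product, this holds for each factor separately. So the right-hand side of \eqref{eq:taylor} splits into non-negative terms, and $\gamma_\delta(t)$ is a subgradient of $g_\delta$ at $t$. It follows that $\gamma_\delta$ is uniformly bounded on $I$ and converges to $f'$. Thus the left-hand side converges to $S$, and every term on the right is uniformly bounded on $I\times I$. We determine the limit of each term.

The last term of \eqref{eq:taylor} is a sum of kernels of the form \eqref{eq:examples}. The term belonging to $C$ is the value, at a point of $C$ depending on $s$, of an affine function depending on $t$. This affine function lies in the semialgebraic set $\Sigma$ of affine functions that are non-negative on $C$. By Lemma \ref{lem:limit} both terms have algebraic limits.

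\medskip
\emph{The term of one exponential cone:}
Write $(u,v,w)$ and $(-\lambda,\mu,\nu)$ for the corresponding components of $z_\delta$ and $n_\delta$. Since $\Kexp$ is a cone, optimality says that $(-\lambda,\mu,\nu)\in\Kexp^*$ and that the term equals
\[
T_\delta(s,t)=-u(s)\lambda(t)+v(s)\mu(t)+w(s)\nu(t),\qquad\text{with }T_\delta(t,t)=0 .
\]
Here $v,w,\lambda,\nu\geq0$. Put $\ell=u/v$ where $v>0$, and $\ell=0$ elsewhere. Apply (D3) to $v,\lambda,\ell$, and let $I_\delta=\{s:(s,\delta)\in\Gamma\}$.

If $v=0$ on $\Gamma$, then $u\leq0$. If $\lambda=0$ on $\Gamma$, then $\mu\geq0$. In both cases $T_\delta$ is a sum of two products of non-negative functions, and its limit is algebraic by Lemma \ref{lem:limit}.

Otherwise $v,\lambda>0$ on $\Gamma$. The function $\tau\mapsto-\lambda\tau+\mu+\nu e^\tau$ is non-negative, so $\nu>0$. Now $T_\delta(t,t)=0$ forces $w=ve^\ell$, and it forces this function to attain the minimal value $0$ at $\tau=\ell$. Hence $\nu=\lambda e^{-\ell}$ and $\mu=\lambda(\ell-1)$, which gives
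\[
T_\delta(s,t)=v_\delta(s)\lambda_\delta(t)\,H\big(\ell_\delta(s)-\ell_\delta(t)\big)\qquad\text{on }I_\delta\times I_\delta .
\]

\emph{Passage to the limit:}
Let $T=\lim T_\delta$ and $\Delta(s,t)=\lim(\ell_\delta(s)-\ell_\delta(t))\in[-\infty,\infty]$. The conditions $\Delta=0$ and $|\Delta|<\infty$ define two definable equivalence relations on $I$. Their classes are intervals, because on each compact subinterval of $I$ the function $\ell_\delta$ is monotone for small $\delta$. For either relation, the points interior to their class form a definable set. After shrinking $I$ this set is all of $I$ or empty. Accordingly, the relation has a single class or only one-point classes. Three cases remain.

\emph{(i) $\Delta=0$ everywhere.} Fix $s_*\in I$ and remove from $I_\delta$ the points with $|\ell_\delta(s)-\ell_\delta(s_*)|>1$. Each $s\in I$ still lies in $I_\delta$ for small $\delta$. Since $H(\tau)\geq\tau^2/4$ for $|\tau|\leq2$, the kernels $\frac12v_\delta(s)\lambda_\delta(t)(\ell_\delta(s)-\ell_\delta(t))^2$ are bounded by $2T_\delta$ on $I_\delta\times I_\delta$. They converge to $T$. By \eqref{eq:examples} and Lemma \ref{lem:limit}, $T$ is algebraic.

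\emph{(ii) $0<|\Delta(s,t)|<\infty$ for $s\neq t$.} Then $\Delta(s,t)=\ell_0(s)-\ell_0(t)$ with $\ell_0=\Delta(\cdot,s_*)$ for any fixed $s_*\in I$. For $s\neq t$ the product $v_\delta(s)\lambda_\delta(t)$ has the finite limit $\beta(s,t)=T(s,t)/H(\Delta(s,t))$. If $\beta$ vanishes identically, then $T=0$. Otherwise choose $s'\neq t'$ with $\beta(s',t')>0$. For distinct $s,t<\min\{s',t'\}$ we have $\beta(s,t)=\beta(s,t')\beta(s',t)/\beta(s',t')$. So $T$ is exponential after shrinking $I$.

\emph{(iii) $|\Delta(s,t)|=\infty$ for $s\neq t$.} As a limit of kernels of rank at most three, $T$ has rank at most three. It is therefore a linear combination of products $T(s,t_i)T(s_j,t)$ for finitely many fixed $t_i,s_j$. By (D1) it is analytic on $I\times I$ after shrinking $I$. Choose open subintervals $I',I''$ with $\Delta=+\infty$ on $I'\times I''$. There
\[
T(s,t)=\lim_{\delta\to0}\big(v_\delta e^{\ell_\delta}\big)(s)\,\big(\lambda_\delta e^{-\ell_\delta}\big)(t).
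\]
So the $2\times2$ minors of $T$ vanish on $I'\times I''$, and by analyticity they vanish on $I\times I$. In particular $T(s,t)T(t,s)=T(s,s)T(t,t)=0$, and analyticity gives $T=0$.
\end{proof}

\subsection{A derivation which shifts the logarithm}
Let $\F$ be the set of germs at $0^+$ of definable functions of $s$. By (D1) it is an ordered field containing $\R$, closed under $\exp$ and under the derivative $g\mapsto g'$. The germs with $g'=0$ are the real constants.

Let $\Omega$ be the $\F$-vector space of K\"ahler differentials of $\F$ over $\R$, with universal derivation $\mathrm d:\F\to\Omega$. The $\R$-linear derivations of $\F$ are the compositions of $\mathrm d$ with $\F$-linear forms on $\Omega$. We use two facts from \cite{Ax71}, see also \cite{Ro76}.
\begin{itemize}
\item[(A1)] There is an additive map $\mathcal L:\Omega\to\Omega$ with $\mathcal L(a\,\mathrm db)=a'\,\mathrm db+a\,\mathrm d(b')$.
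\item[(A2)] Let $\gamma_1,\dots,\gamma_n\in\R$ be linearly independent over $\Q$. If $\sum_j\gamma_j\,\mathrm du_j/u_j=\mathrm dv$ with $u_j\in\F\setminus\{0\}$ and $v\in\F$, then all $u_j$ are algebraic over $\R$. As $\F$ is ordered, they lie in $\R$.
\end{itemize}
The proof of the next lemma is the linear independence argument of Ax.

\begin{Lemma}\label{lem:derivation}
Let $\varphi:\F\to\R$ be $\Q$-linear and zero on $\R$. There is an $\R$-linear derivation $D:\F\to\F$ with
\begin{equation}\label{eq:D}
Ds=0,\qquad D(e^\ell)=e^\ell\big(D\ell+\varphi(\ell)\big)\quad\text{for all }\ell\in\F .
\end{equation}
\end{Lemma}

\begin{proof}
The map $\omega(\ell)=e^{-\ell}\,\mathrm d(e^\ell)-\mathrm d\ell$ is $\Q$-linear and vanishes on $\R$. Let $(\ell_i)$ represent a $\Q$-basis of $\F/\R$. It suffices to show that $\mathrm ds$ and the $\omega(\ell_i)$ are linearly independent over $\F$. Then some linear form sends $\mathrm ds$ to $0$ and each $\omega(\ell_i)$ to $\varphi(\ell_i)$, and this form defines $D$.

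The form $a\,\mathrm db\mapsto ab'$ sends $\mathrm ds$ to $1$ and every $\omega(\ell)$ to $0$. So $\mathrm ds$ occurs in no relation. Suppose that $\sum_ic_i\,\omega(\ell_i)=0$ is a shortest non-trivial relation, with one coefficient equal to $1$. One computes $\mathcal L\omega(\ell)=0$, so applying $\mathcal L$ gives the shorter relation $\sum_ic_i'\,\omega(\ell_i)=0$. Hence all $c_i$ are real. Write $c_i=\sum_jn_{ij}\gamma_j$ with rational $n_{ij}$ and $\Q$-linearly independent reals $\gamma_j$, and put $k_j=\sum_in_{ij}\ell_i$. Then
\[
\sum_j\gamma_j\,e^{-k_j}\,\mathrm d(e^{k_j})=\mathrm d\Big(\sum_j\gamma_jk_j\Big).
\]
By (A2) every $k_j$ is constant. So all $n_{ij}$ vanish, which is a contradiction.
\end{proof}

We will choose $\varphi$ so that it vanishes on the subspace
\[
\F_0=\{\ell\in\F:\ \ell'(s)\to0\text{ as }s\searrow0\}\supset\R .
\]

\begin{Proposition}[Necessary condition]\label{prop:criterion}
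Let $f$ be definable and analytic on an open interval containing $0$, and $\Cc$-approximable there for some standard set $\Cc$. Let $\varphi:\F\to\R$ be $\Q$-linear and zero on $\F_0$, and let $D$ be as in Lemma \ref{lem:derivation}. Then the germ $Df$ is bounded as $s\searrow0$.
\end{Proposition}

\begin{proof}
For a kernel $T(s,t)=\sum_ia_i(s)b_i(t)$ with finitely many definable $a_i,b_i$ put
\[
[T]=\sum_i(Da_i)\,b_i\in\F .
\]
The kernel determines the tensor $\sum_ia_i\otimes b_i$ over $\R$, and $D$ is $\R$-linear. So $[T]$ is well defined and additive in $T$. Since $D1=Ds=0$, the slack of $f$ satisfies $[S]=Df$. We evaluate the pieces from Proposition \ref{prop:decomp}.

\emph{The algebraic kernel:} Let $T=\langle a(s),b(t)\rangle$. It vanishes on the diagonal, because $S$ and the exponential kernels do. Order the field $\F((\epsilon))$ of Laurent series by the sign of the leading coefficient. The maps
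\[
\exp(\pm\epsilon D):\F\to\F((\epsilon)),\qquad g\mapsto\sum_{j\geq0}\frac{(\pm\epsilon)^j}{j!}D^jg,
\]
are ring homomorphisms which fix $\R$ and preserve signs. The germ $a$ satisfies the polynomial sign conditions that describe $\Sigma^*$, so $\exp(\pm\epsilon D)a$ satisfies them too. The germ $b$ satisfies those of $\Sigma$. By the Tarski--Seidenberg principle, the non-negativity of the pairing between $\Sigma^*$ and $\Sigma$ holds over every ordered extension field of $\R$. Therefore
\[
0\leq\langle\exp(\pm\epsilon D)a,b\rangle=\pm\epsilon\,\langle Da,b\rangle+O(\epsilon^2).
\]
This shows $[T]=\langle Da,b\rangle=0$.

\emph{An exponential kernel:} Expanding $H$ and using \eqref{eq:D} we find
\[
[T]=\lambda e^{-\ell}D(ve^\ell)+\lambda(\ell-1)Dv-\lambda D(v\ell)=v\lambda\,\varphi(\ell).
\]
If $\ell\in\F_0$, this is zero. Otherwise $|\ell'|$ is bounded away from zero near $0$ by (D1). All pieces are non-negative, so $T\leq S$. Dividing by $(s-t)^2$ and letting $s\to t$ gives
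\[
v\lambda\,(\ell')^2\leq f'' .
\]
As $f''$ is bounded near $0$, so is $v\lambda$. Hence $Df$ is a finite sum of bounded germs.
\end{proof}

\subsection{Application to the transportation distance}

\begin{Lemma}[The pole on the diagonal]\label{lem:pole}
Let $p=1$ or let $p\in(0,1)$ be irrational. Let $a,b$ be affine functions of $s$ with $a(0),b(0)>0$, and put $\vartheta(s)=\theta_p(a(s),b(s))$.
\begin{enumerate}
\item[(i)] If $a(0)\neq b(0)$, then $D\vartheta$ is bounded for every $D$ as in Lemma \ref{lem:derivation}.
\item[(ii)] If $a(0)=b(0)$ and $a'\neq b'$, then there is a $\Q$-linear $\varphi$ vanishing on $\F_0$ for which $D\vartheta$ is unbounded.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $r=a/b$ and $\ell=\log r$. Since $Ds=0$, we have $Da=Db=Dr=0$. Then \eqref{eq:D} gives $D\ell=-\varphi(\ell)$ and
\[
\frac{D(r^p)}{r^p}=\frac{D(r^{p-1})}{r^{p-1}}=\varphi(p\ell)-p\,\varphi(\ell).
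\]
We have $\vartheta=(a-b)/\ell$ for $p=1$ and $\vartheta=\frac{p-1}p\,b\,(r^p-1)/(r^{p-1}-1)$ for $p<1$. Therefore
\[
\frac{D\vartheta}{\vartheta}=
\begin{cases}
\dfrac{\varphi(\ell)}{\ell}&\text{if }p=1,\\[2ex]
\big(\varphi(p\ell)-p\,\varphi(\ell)\big)\Big(\dfrac1{1-e^{-p\ell}}+\dfrac1{e^{(1-p)\ell}-1}\Big)&\text{if }p<1 .
\end{cases}
\]
In case (i) we have $\ell(0)\neq0$, and both expressions are bounded.

In case (ii) we have $\ell(0)=0$ and $\ell'(0)\neq0$, so $\ell\notin\F_0$. For $p=1$ choose $\varphi$ with $\varphi(\ell)=1$. For irrational $p$ the germs $\ell$ and $p\ell$ are $\Q$-linearly independent modulo $\F_0$, and we choose $\varphi(\ell)=0$ and $\varphi(p\ell)=1$. Then $D\vartheta/\vartheta$ is asymptotic to $1/\ell$ and to $1/(p(1-p)\ell)$, respectively.
\end{proof}

\begin{Theorem}[No conic formulation]\label{thm:main}
Let $\theta$ be the logarithmic mean, or $\theta=\theta_p$ with irrational $p\in(0,1)$. Let $\Cc$ be any standard set. None of the following functions is $\Cc$-approximable, and in particular none is $\Cc$-representable:
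\begin{enumerate}
\item[(i)] $-\theta$ on $(0,\infty)^2$, and the action density $\alpha$ on $(0,\infty)^2\times\R$;
\item[(ii)] $\W^2$ and $\W_h^2$ on the set of pairs of strictly positive probability densities, for any irreducible reversible $(\X,Q)$ with at least two nodes and any $h=1/N$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Let $\vartheta(s)=\theta(1+s,1-s)$. By restriction to a line, $-\vartheta$ or $1/\vartheta$ would be $\Cc$-approximable on $(-1,1)$. For the derivation from Lemma \ref{lem:pole}(ii), both $D(-\vartheta)$ and $D(1/\vartheta)=-D\vartheta/\vartheta^2$ are unbounded. This contradicts Proposition \ref{prop:criterion}.

(ii) Fix an edge $e_0=(x_0,y_0)$. Choose a strictly positive probability density $\rho_0$ such that $\rho_0(x_0)=\rho_0(y_0)$ and no other pair of nodes shares a value. Put
\[
\sigma=\frac{\mathbf 1_{y_0}}{\pi(y_0)}-\frac{\mathbf 1_{x_0}}{\pi(x_0)},\qquad\rho_s=\rho_0+s\sigma,\qquad\vartheta_e(s)=\theta(\rho_s(x),\rho_s(y))\quad\text{for }e=(x,y).
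\]
Suppose that $\W^2$ is $\Cc$-approximable. Then so is $s\mapsto\delta^{-2}\W^2(\rho_s,\rho_{s+\delta})$, on a fixed interval around $0$ and for all small $\delta>0$. By Lemma \ref{lem:short} the limit
\[
f(s)=\min\{\Ac(\rho_s,m):\dv m=-\sigma\}
\]
is $\Cc$-approximable. The same conclusion follows if $\W_h^2$ is $\Cc$-approximable.

The currents $j_e=c_em_e$ form a unit flow from $x_0$ to $y_0$, and $\Ac(\rho_s,m)=\sum_ej_e^2/(c_e\vartheta_e)$. So $f=\mathcal R((c_e\vartheta_e)_e)$, where $\mathcal R$ is the effective resistance between $x_0$ and $y_0$ as a function of the conductances. By Cramer's rule $\mathcal R$ is a rational function without poles at positive conductances. In particular $f$ is definable and analytic, and
\[
Df=\sum_{e\in E}c_e\,(\partial_e\mathcal R)\,D\vartheta_e .
\]
The factor $\partial_e\mathcal R$ is minus the squared voltage drop of the unit current along $e$. It is bounded near $s=0$, and for $e=e_0$ it equals $-f^2$, where $f(0)>0$. Choose $D$ by Lemma \ref{lem:pole}(ii) for the edge $e_0$. Then the term of $e_0$ is unbounded, while all other terms are bounded by Lemma \ref{lem:pole}(i). This contradicts Proposition \ref{prop:criterion}.
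\end{proof}

A convex set contains the interior of its closure. Hence (i) shows that, for these means, the cone $K$ is not the closure of a linear image of an affine slice of a standard set. Together with Proposition \ref{prop:rational} we also obtain a classification.

\begin{Corollary}[Classification of exponents]
Let $\theta=\theta_p$ with $p\in(0,1]$. Then $\W_h^2$ is representable over some standard set, on pairs of strictly positive probability densities, if and only if $p$ is rational and $p<1$.
\end{Corollary}

It is classical that the logarithmic mean appears in the Hessian of the von Neumann entropy. This yields the following consequence.

\begin{Corollary}[Quantum relative entropy]\label{cor:qre}
The function $(X,Y)\mapsto\tr X(\log X-\log Y)$ on pairs of real positive definite $2\times2$ matrices is not $\Cc$-approximable for any standard set $\Cc$.
\end{Corollary}

\begin{proof}
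Let $Y=\operatorname{diag}(1+s,1-s)$ with $|s|<\frac12$, and let $X$ have the same diagonal and off-diagonal entries $\delta\in(0,\frac12)$. The relative entropy equals $g(\sqrt{s^2+\delta^2})-g(s)$ with $g(r)=(1+r)\log(1+r)+(1-r)\log(1-r)$. Divided by $\delta^2$, it converges to $1/\theta_{\log}(1+s,1-s)$ as $\delta\to0$. By Proposition \ref{prop:criterion} and Lemma \ref{lem:pole}(ii), this limit is not $\Cc$-approximable.
\end{proof}

\section{An exact formulation with the matrix logarithm}\label{sec:matrix}

From now on $\theta$ is the logarithmic mean. For a function $\Lambda$ on $(0,\infty)$ and positive definite matrices $X,Y$ put
\[
P_\Lambda(X,Y)=X^{1/2}\Lambda\big(X^{-1/2}YX^{-1/2}\big)X^{1/2}.
\]
By L\"owner's theorem, in the form used in \cite{FSP19}, every operator monotone $\Lambda$ with $\Lambda(1)=0$ can be written as
\begin{equation}\label{eq:loewner}
\Lambda(r)=\int_{[0,1]}\frac{r-1}{1+t(r-1)}\dd\nu(t)
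\end{equation}
with a finite positive measure $\nu$. For $\Lambda=\log$ it is the Lebesgue measure. We will use the matrices
\[
X_b=\begin{pmatrix}\kappa&0\\0&b\end{pmatrix},\qquad Y_a=\begin{pmatrix}\kappa&m\\m&a\end{pmatrix},
\]
where $\kappa$ is an auxiliary variable. They are linear in $(\kappa,a,b,m)$.

\begin{Lemma}\label{lem:matrix}
Let $\Lambda$ be given by \eqref{eq:loewner}, and let $a,b>0$ and $m\in\R$. Then
\[
\inf_{\kappa>m^2/\min\{a,b\}}\big(-P_\Lambda(X_b,Y_a)_{11}-P_\Lambda(X_a,Y_b)_{11}\big)=m^2\,\psi_\Lambda(a,b).
\]
The function $\psi_\Lambda$ is symmetric, homogeneous of degree $-1$ and non-increasing in each argument. For $a\neq b$,
\begin{equation}\label{eq:psi}
\psi_\Lambda(a,b)=-\frac{b\,\Lambda(a/b)+a\,\Lambda(b/a)}{(a-b)^2}.
\end{equation}
In particular, $\psi_{\log}=1/\theta_{\log}$.
\end{Lemma}

\begin{proof}
The integrand in \eqref{eq:loewner} equals $(r-1)-t(r-1)^2/(1+t(r-1))$. Hence
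\begin{equation}\label{eq:P}
P_\Lambda(X,Y)=\int\Big[(Y-X)-t\,(Y-X)\big(tY+(1-t)X\big)^{-1}(Y-X)\Big]\dd\nu(t).
\end{equation}
The first column of $Y_a-X_b$ is $(0,m)^\top$. Therefore
\[
-P_\Lambda(X_b,Y_a)_{11}=\int\frac{t\,m^2}{ta+(1-t)b-t^2m^2/\kappa}\dd\nu(t),
\]
which is non-increasing in $\kappa$. Letting $\kappa\to\infty$ gives the claim with the continuous function
\[
\psi_\Lambda(a,b)=\int\Big[\frac{t}{ta+(1-t)b}+\frac{t}{tb+(1-t)a}\Big]\dd\nu(t).
\]
Formula \eqref{eq:psi} follows by adding the scalar cases $(X,Y)=(b,a)$ and $(X,Y)=(a,b)$ of \eqref{eq:P}.
\end{proof}

Let $\Oc$ be the closure of the set of triples $(X,Y,T)$ of real symmetric $2\times2$ matrices with $X,Y\succ0$ and $T\preceq P_{\log}(X,Y)$. This convex cone is, up to a sign, the operator relative entropy cone of \cite{FSP19}. Its analogue for $1\times1$ matrices is the exponential cone.

\begin{Theorem}[Exact formulation]\label{thm:exact}
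For $a,b>0$ and $m\in\R$,
\[
\frac{m^2}{\theta_{\log}(a,b)}=\inf_{\kappa,T,T'}\big\{-T_{11}-T'_{11}:\ (X_b,Y_a,T)\in\Oc,\ (X_a,Y_b,T')\in\Oc\big\}.
\]
\end{Theorem}

\begin{proof}
For large $\kappa$ there are feasible points at which $X_a,X_b,Y_a,Y_b$ are positive definite. By taking convex combinations, such points are dense in the feasible set. At these points the constraints read $T\preceq P_{\log}(X_b,Y_a)$ and $T'\preceq P_{\log}(X_a,Y_b)$. Now apply Lemma \ref{lem:matrix}.
\end{proof}

The infimum is approached as $\kappa\to\infty$. Theorems \ref{thm:main} and \ref{thm:exact} together show that $\Oc$ is not a linear image of an affine slice of a standard set.

\section{Optimal semidefinite approximation}\label{sec:sdp}

\subsection{Construction by the arithmetic-geometric mean}
Lemma \ref{lem:matrix} reduces our task to finding an operator monotone approximation of the logarithm with a short semidefinite description. We use the classical method of Salamin and Brent for computing logarithms by the arithmetic-geometric mean, see \cite{Bre76,BoBo87}. Semidefinite approximations of that mean already appear in \cite{FSP19}. In the next lemma $\pi$ is the circle number.

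For $u>0$ let $a_0=1$, $g_0=u$, $a_{j+1}=\frac12(a_j+g_j)$ and $g_{j+1}=\sqrt{a_jg_j}$. We write $g_k(u)$ for the $k$-th geometric iterate.

\begin{Lemma}[Approximation of the logarithm]\label{lem:agm}
Let $R\geq2$ and $\eta\in(0,1)$. Put $q=\eta^2/(144R)$, $k=2\lceil\log_2\log_2(R/q)\rceil$ and
\[
\Lambda(r)=\frac\pi2\Big(\frac1{g_k(q)}-\frac1{g_k(qr)}\Big).
\]
\begin{enumerate}
\item[(i)] $\Lambda(1)=0$, and $|\Lambda(r)-\log r|\leq\eta$ for $r\in[1/R,R]$.
\item[(ii)] $\Lambda$ is operator monotone. For positive definite $X,Y$ one has $T\preceq P_\Lambda(X,Y)$ if and only if there are symmetric matrices $A_j,G_j$ with $A_0=X$, $G_0=qY$, $A_{j+1}=\frac12(A_j+G_j)$ and
\begin{equation}\label{eq:lmi}
\begin{pmatrix}A_j&G_{j+1}\\G_{j+1}&G_j\end{pmatrix}\succeq0\quad(0\leq j<k),\qquad
\begin{pmatrix}\frac{1}{g_k(q)}X-\frac2\pi T&X\\X&G_k\end{pmatrix}\succeq0 .
\end{equation}
\end{enumerate}
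\end{Lemma}

\begin{proof}
(i) Let $u\in[q/R,qR]\subset(0,\frac12)$, and let $M(u)$ be the common limit of $a_j$ and $g_j$. Gauss' formula and the substitution $t\mapsto u/t$ give
\[
\frac{\pi}{2M(u)}=\int_0^\infty\frac{\mathrm dt}{\sqrt{(1+t^2)(u^2+t^2)}}=2\int_0^{\sqrt u}\frac{\mathrm dt}{\sqrt{(1+t^2)(u^2+t^2)}} .
\]
This lies between $1-\frac u2$ and $1$ times $2\arsinh(u^{-1/2})$, and $0\leq2\arsinh(u^{-1/2})-\log(4/u)\leq\frac u2$. Thus $|\pi/(2M(u))-\log(4/u)|\leq\sqrt u$.

The ratios $u_j=g_j/a_j$ satisfy $u_{j+1}=2\sqrt{u_j}/(1+u_j)$. Hence $u_{j+1}\geq\sqrt{u_j}$ and $1-u_{j+1}\leq(1-u_j)^2$. Since $2^{k/2}\geq\log_2(1/u)$, the first inequality gives $u_{k/2}\geq\frac12$, and then the second gives $1-u_k\leq u$. So $1\leq M(u)/g_k(u)\leq1+2u$, and
\[
\Big|\frac\pi{2g_k(u)}-\log\frac4u\Big|\leq\sqrt u+2u\Big(\log\frac4u+1\Big)\leq6\sqrt u\leq\frac\eta2 .
\]
Apply this with $u=q$ and $u=qr$.

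(ii) For positive definite $A,G$ the geometric mean $A\#G=P_{\sqrt{\cdot}}(A,G)$ is the largest symmetric $Z$ with $\left(\begin{smallmatrix}A&Z\\Z&G\end{smallmatrix}\right)\succeq0$. It is monotone in both arguments and commutes with congruences \cite[Ch.~4]{Bh07}. Let $\hat A_j,\hat G_j$ be the matrix iterates starting from $(X,qY)$, with $\hat G_{j+1}=\hat A_j\#\hat G_j$. Then $\hat G_k=P_{g_k(q\,\cdot)}(X,Y)$, and so
\[
P_\Lambda(X,Y)=\frac\pi2\Big(\frac1{g_k(q)}X-X\hat G_k^{-1}X\Big).
\]
This is monotone in $Y$ for matrices of every size. Taking $X$ to be the identity shows that $\Lambda$ is operator monotone.

If $T\preceq P_\Lambda(X,Y)$, then $\hat A_j,\hat G_j$ satisfy \eqref{eq:lmi}. Conversely, assume \eqref{eq:lmi}. Enlarging the diagonal blocks preserves positive semidefiniteness, so induction gives $A_j\preceq\hat A_j$ and $G_j\preceq\hat G_j$. The last inequality in \eqref{eq:lmi} then holds with $\hat G_k$ in place of $G_k$. Its Schur complement yields $T\preceq P_\Lambda(X,Y)$.
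\end{proof}

\begin{Theorem}[Upper bound]\label{thm:upper}
Let $R\geq2$ and $\varepsilon\in(0,\frac12]$. There is a semidefinite program with at most $4\log_2\log_2(R/\varepsilon)+22$ linear matrix inequalities of size $4\times4$, jointly linear in $(a,b,m)$ and the auxiliary variables, whose value $\tilde\alpha$ satisfies
\[
(1-\varepsilon)\,\frac{m^2}{\theta_{\log}(a,b)}\leq\tilde\alpha(a,b,m)\leq(1+\varepsilon)\,\frac{m^2}{\theta_{\log}(a,b)}
\]
for all $m\in\R$ and all $a,b>0$ with $1/R\leq a/b\leq R$.
\end{Theorem}

\begin{proof}
Let $\varepsilon'=\varepsilon/3$, and take $\Lambda$ from Lemma \ref{lem:agm} with $\eta=\varepsilon'^3/3$. In the program of Theorem \ref{thm:exact}, replace each of the two constraints by the system \eqref{eq:lmi}. The proof of that theorem shows that the new value is $\tilde\alpha=m^2\psi_\Lambda(a,b)$ for $a,b>0$. There are $2(k+1)$ inequalities. Since $R/q\leq2^{20}R^2\varepsilon^{-6}\leq(R/\varepsilon)^{16}$, their number is as claimed.

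By symmetry and homogeneity it suffices to compare $\psi_\Lambda$ and $\psi_{\log}$ at $(e^\ell,1)$ with $0\leq\ell\leq\log R$. For $\ell\geq\varepsilon'$, formula \eqref{eq:psi} gives
\[
\Big|\frac{\psi_\Lambda}{\psi_{\log}}-1\Big|\leq\frac{\eta}{\ell\tanh(\ell/2)}\leq\frac{3\eta}{\varepsilon'^2}=\varepsilon' .
\]
For $\ell\leq\varepsilon'$, monotonicity and homogeneity show that both functions satisfy
\[
\psi(e^{\varepsilon'},1)\leq\psi(e^\ell,1)\leq e^{\varepsilon'}\psi(e^{\varepsilon'},1).
\]
Their ratio therefore lies between $(1-\varepsilon')e^{-\varepsilon'}\geq1-\varepsilon$ and $(1+\varepsilon')e^{\varepsilon'}\leq1+\varepsilon$.
\end{proof}

For the transport problem no restriction on the boundary data is needed.

\begin{Corollary}[Formulations of the time discrete distance]
Let $\theta$ be the logarithmic mean, $h=1/N$ with $N\geq2$, and $\varepsilon\in(0,\frac12]$.
\begin{enumerate}
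\item[(i)] $\W_h^2$ is the infimum of a conic program with two copies of $\Oc$ per edge and time step.
\item[(ii)] There is a semidefinite program whose value $V$ satisfies $|V-\W_h^2|\leq\varepsilon(1+\W_h^2)$ for all probability densities $\rho_A,\rho_B$. Apart from linear equations, it has one linear inequality per node and time step, and $O(\log\log(C_1/(h\varepsilon)))$ inequalities of size $4\times4$ per edge and time step. Here $C_1$ depends only on $(\X,Q)$.
\end{enumerate}
In both programs the boundary data enter as in \eqref{eq:rep}.
\end{Corollary}

\begin{proof}
Take the discrete curve with $\rho^i\equiv1$ for $0<i<N$ and with momenta supported on a spanning tree. Its averaged densities are at least $\frac12$, and its action is at most $C_0/h$ with $C_0=C_0(\X,Q)\geq1$. Mix any competitor with this curve, giving the latter the weight $\tau\in(0,1)$. The averaged densities become at least $\tau/2$, and by convexity the action grows by at most $\tau C_0/h$.

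(i) Replace $\alpha$ by the value of the program in Theorem \ref{thm:exact}. This value is convex in $(a,b,m)$, equals $\alpha$ for $a,b>0$, and is $+\infty$ if $\min\{a,b\}<0$. As $\alpha$ is lower semi-continuous, the value is at least $\alpha$ on the boundary of the quadrant. Letting $\tau\to0$ shows that the infimum is unchanged.

(ii) Put $\tau=\varepsilon h/(2C_0)$ and require the averaged densities to be at least $\tau/2$. This raises the infimum by at most $\varepsilon/2$. All density ratios are then at most $R=2/(\tau\min_x\pi(x))$. Replace $\alpha$ by $\tilde\alpha$ from Theorem \ref{thm:upper}.
\end{proof}

\subsection{A matching lower bound}
Let $\mathbb S^d_+$ be the cone of positive semidefinite $d\times d$ matrices. If $\tilde\alpha$ has relative accuracy $\varepsilon$ as in Theorem \ref{thm:upper}, then $\tilde\alpha(\cdot,1,1)$ is within $2\varepsilon$ of $1/\theta_{\log}(\cdot,1)$ on $[\frac12,2]$. So the next theorem shows that the order $\log\log(1/\varepsilon)$ cannot be improved with blocks of fixed size.

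\begin{Theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $k,d\geq1$ and $\varepsilon\in(0,\frac13]$. Suppose that $F:[\frac12,2]\to\R$ is representable over $(\mathbb S^d_+)^k\times\R^l$ for some $l$, and that $|F(r)-1/\theta_{\log}(r,1)|\leq\varepsilon$ on $[\frac12,2]$. Then $kd^2\geq c_0\log\log(1/\varepsilon)$.
\end{Theorem}

\begin{proof}
The letter $C$ denotes absolute constants which may change from line to line.

\emph{Degree bound:}
Let $Z\subset\R^2$ be the set of pairs $(r,y)$ such that $y$ is the objective value of a feasible point for the parameter $r$. Eliminate the free variables by linear algebra, write each block as $VV^\top$, and add the squares of the remaining equations. Then $Z$ is the projection of the zero set of one polynomial of degree at most four in $kd^2+2$ variables.

By singly exponential quantifier elimination \cite[Ch.~14]{BPR06}, $Z$ is described by sign conditions on at most $2^{Ckd^2}$ non-zero polynomials of degree at most $2^{Ckd^2}$. Their product vanishes on the boundary of $Z$, which contains the graph of $F$. Thus there are $L$ with $2\leq L\leq2^{Ckd^2}$ and a polynomial $P(r,y)=\sum_{i+j\leq L}p_{ij}r^iy^j$ with $\max|p_{ij}|=1$ such that $P(r,F(r))=0$ on $[\frac12,2]$.

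Since $1/\theta_{\log}(e^t,1)=t/(e^t-1)$, the entire function
\[
G(t)=(e^t-1)^LP\Big(e^t,\frac t{e^t-1}\Big)=\sum_{i+j\leq L}p_{ij}\,t^je^{it}(e^t-1)^{L-j}
\]
satisfies $|G|\leq C^L\varepsilon$ on $[0,\frac12]$.

\medskip
\emph{A large derivative:}
The function $G$ is a linear combination of the $t^je^{it}$ with integers $0\leq j\leq L$ and $0\leq i\leq2L$. So it solves a linear differential equation with constant coefficients of order $n=(L+1)(2L+1)$. It vanishes identically only for $P=0$, because $t$ and $e^t$ are algebraically independent. Hence the linear map
\[
(p_{ij})\mapsto\big(G(0),G'(0),\dots,G^{(n-1)}(0)\big)
\]
is injective. Its matrix has integer entries. By Cauchy's estimate these entries, as well as the derivatives of $G$ up to order $n$ on $[0,\frac12]$, are bounded by $n!\,C^L\leq\exp(CL^3)$. Apply Cramer's rule to an invertible square submatrix of maximal size. Its size is at most $n$ and its determinant is a non-zero integer. We obtain an index $j<n$ with
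\[
|G^{(j)}(0)|\geq\exp(-CL^5).
\]

\emph{Conclusion:}
The $j$-th forward difference of $G$ with step $\tau\leq1/(2n)$ gives
\[
|G^{(j)}(0)|\leq(2/\tau)^nC^L\varepsilon+n\tau\exp(CL^3).
\]
Choose $\tau=\exp(-C'L^5)$, with an absolute constant $C'$ so large that the last term is at most half of the lower bound. Then $\varepsilon\geq\exp(-CL^7)$, and thus $\log\log(1/\varepsilon)\leq C\log L\leq Ckd^2$.
\end{proof}

\begin{Remark}[The logarithm itself]
For $1\times1$ matrices the inequalities \eqref{eq:lmi} are second-order cone constraints. The proof of Theorem \ref{thm:lower} applies to $-\log$ with $G(t)=P(e^t,-t)$. Hence the number of three-dimensional second-order cones needed to approximate the logarithm within $\varepsilon$ on $[1/e,e]$ is of exact order $\log\log(1/\varepsilon)$. This answers the question from \cite{FSP19} mentioned in the introduction.
\end{Remark}

\begin{Remark}[Approximation with exponential cones]
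Theorem \ref{thm:lower} concerns semidefinite programs only. If exponential cones are admitted too, Theorem \ref{thm:main} still shows that no fixed product of cones approximates the logarithmic mean arbitrarily well. Its proof gives no rate for the growth of the number of cones.
\end{Remark}

\end{document}
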